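# LIMITS OF SUPERFAST NEWTON METHODS FOR MINIMIZING COMPOSITE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unconstrained convex minimization with a Lipschitz third derivative, second-order methods attain the complexity $\mathcal O(\epsilon^{-1/5})$ of third-order methods. We ask whether this remains true for composite problems, when smoothness is measured only on the domain of the simple term. For deterministic methods the answer is negative. Over a standard simplex of large dimension, a convex cubic polynomial can require $\tilde\Omega(\epsilon^{-2/7})$ second-order oracle calls, as many as the hardest function with a Lipschitz Hessian. We then determine the size of this obstruction. If the domain is compact and has a $\vartheta$-self-concordant barrier, then $\tilde{\mathcal O}(\vartheta^{1/4})$ calls suffice for cubic polynomials, and the exponent $1/4$ is the best possible for deterministic methods. More generally, if the third derivative is $\nu$-Hölder continuous on such a domain, with known constants, then $\tilde{\mathcal O}(N+\vartheta^{1/4}N^{1/2})$ calls suffice, where $N=\mathcal O(\epsilon^{-2/(7+3\nu)})$ is the third-order bound. We count only oracle calls, not the cost of the auxiliary convex problems.

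**Key words.** composite minimization, second-order methods, lower complexity bounds, self-concordant barriers, Hölder condition

**AMS subject classifications.** 49M15, 68Q25, 90C25, 90C60

## 1. Introduction

### 1.1. Motivation

Composite minimization rests on the principle that a known convex term $\varphi$ can be added to a smooth function $f$ without changing the complexity [15]. Grapiglia and Nesterov [9] confirmed this principle for accelerated regularized Newton methods. Their bounds involve the Hölder constants of $\nabla^2f$ only on $\operatorname{dom}\varphi$, and they do not depend on the shape of that set. For Lipschitz Hessians, the optimal rate of convergence is $k^{-7/2}$ [2], and it too is available for composite problems, up to a logarithm [13].

Later Nesterov [17] found that second-order methods can exploit more smoothness than they observe. If the third derivative is Lipschitz continuous, these *superfast* methods reach the optimal third-order rate $k^{-5}$; see [10, 18] and the recent papers [5, 20]. The phenomenon rests on the inequality

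$$\pm D^3f(x)[h]\preceq \frac1t\nabla^2f(x)+\frac{tL}{2}\|h\|^2B,\qquad t>0, \tag{1.1}$$

where $L$ is the Lipschitz constant of $D^3f$. It is obtained by expanding $\nabla^2f(x\mp th)\succeq0$. Inequalities of this type also underlie the composite and high-order extensions [1, 7].

The points $x\mp th$ need not be feasible. Thus, with the conventions of [9], inequality (1.1) is not available. It is natural to ask whether this is a defect of the proofs or a real failure of the composite principle. We show that the failure is real, and we measure it.

1. Let $\varphi$ be the indicator function of a standard simplex of dimension polynomial in $k$. Up to logarithms, no deterministic second-order method beats the rate $k^{-7/2}$, even if $f$ is a cubic polynomial on the simplex (Theorem 3.1). Here $L=0$, and one call to a third-order oracle solves the problem. An analogous statement holds for methods of every order $p\ge2$.

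2. Over compact domains with a $\vartheta$-self-concordant barrier, the worst-case deterministic second-order complexity of cubic polynomials is $\tilde\Theta(\vartheta^{1/4})$, at relative accuracy $\vartheta^{-2}$ (Corollary 4.4). So the barrier parameter governs the amount of information needed about $f$, although the feasible set is completely known.

3. On such domains, let the third derivative be Hölder continuous with known constants, and let $N$ be the third-order complexity bound. Then $\tilde{\mathcal O}(N+\vartheta^{1/4}N^{1/2})$ second-order calls suffice (Theorem 5.1). Up to logarithms, the superfast rate returns as soon as $N\ge\sqrt\vartheta$.

We know of two earlier approaches to these classes. A third derivative can be approximated by $\dim\mathbb E$ differences of Hessians; see [6] for the reuse of such approximations in nonconvex problems. Also, a cubic that is convex on the domain is compatible with its barrier, so path-following methods need $\tilde{\mathcal O}(\sqrt\vartheta)$ calls [19]. Recall that one can always take $\vartheta\le\dim\mathbb E$ [12].

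Our lower bound uses a resisting oracle [14] and a chain of cubic terms, as in [2]. The usual way of hiding the chain, by a rotation, is impossible here because the domain is fixed. We hide it as a path in a large known graph. Our schemes combine contracted domains [8], accelerated level methods [11], and acceleration through minimization on small neighborhoods [4, 13]. The ingredient that produces the exponent $1/4$ is a prox-function built from the barrier of a strongly dilated domain.

### 1.2. Contents

Section 2 describes the problem and the oracle. The lower bounds are proved in section 3. Section 4 develops a scheme for functions with almost affine Hessian, and section 5 applies it to Hölder-continuous third derivatives. These two sections do not use the construction of section 3. The appendix collects the facts about barriers that we need.

### 1.3. Notation and generalities

We work in a finite-dimensional real space $\mathbb E$. For a self-adjoint operator $\Sigma\succeq0$ from $\mathbb E$ to $\mathbb E^*$, let $\|h\|_\Sigma=\langle\Sigma h,h\rangle^{1/2}$. A fixed operator $B\succ0$ defines the norm $\|h\|=\|h\|_B$, and derivatives carry the induced norms. The Bregman distance of a differentiable convex function $d$ is

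$$\beta_d(x;u)=d(u)-d(x)-\langle\nabla d(x),u-x\rangle .$$

For a barrier $F$, we write $\|h\|_x=\|h\|_{\nabla^2F(x)}$ and denote the dual norm by $\|\cdot\|_x^*$. Finally, $t_+=\max\{t,0\}$, the symbol $\mathcal O$ hides absolute constants, and a tilde hides logarithmic factors.

## 2. Problem statement

We study the problem

$$\tilde f^*=\min_{x\in\mathbb E}\big\{\tilde f(x)\equiv f(x)+\varphi(x)\big\}. \tag{2.1}$$

Here $f:\mathbb E\to\mathbb R$ is convex and twice continuously differentiable, and $\varphi$ is closed and convex. The set $Q=\operatorname{dom}\varphi$ is compact, has nonempty interior, and has diameter $D$. We denote by $M$ an upper bound for $\|\nabla^2f\|$ on $Q$. It enters our estimates only through logarithms.

Following the convention of [9], we measure smoothness on the domain. If $f$ is three times differentiable on $\operatorname{int}Q$, let

$$L_f(\nu)=\sup\left\{\frac{\|D^3f(x)-D^3f(y)\|}{\|x-y\|^\nu}:\ x,y\in\operatorname{int}Q,\ x\ne y\right\},\qquad 0\le\nu\le1. \tag{2.2}$$

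These constants vanish if $f$ is a cubic polynomial on $Q$.

A *deterministic method of order $p$* knows $\varphi$ and the parameters of the problem class. It chooses test points $x_1,x_2,\ldots\in\mathbb E$, and at each of them an oracle returns $f$ and its first $p$ derivatives. Every test point is an arbitrary function of the previous answers. The output counts as the last test point. Computations that involve only known functions are free.

Our lower bounds allow infeasible test points. Our schemes use only feasible ones.

## 3. Lower complexity bounds

We treat two cases together. In the *simplex case*, $\mathbb E$ is the space of diagonal $n\times n$ matrices. In the *spectraplex case*, it is the space of all real symmetric $n\times n$ matrices. The norm is the Frobenius norm, and $\varphi$ is the indicator function of

$$Q_n=\{X\in\mathbb E:\ X\succeq0,\ \operatorname{tr}X\le1\}.$$

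This set has the barrier $-\ln\det X-\ln(1-\operatorname{tr}X)$, with parameter $n+1$.

**Theorem 3.1.** *Let $p\ge2$ and $k\ge2$. There exist*

$$n=\mathcal O(k^5\ln^6k)\ \ \text{(simplex case)},\qquad n=\mathcal O(k^4\ln^5k)\ \ \text{(spectraplex case)},$$

*and positive numbers $H,R,\epsilon$ satisfying*

$$\epsilon\ge \frac{c_p\,HR^{p+1}}{(k\ln k)^{(3p+1)/2}}, \tag{3.1}$$

*where $c_p>0$ depends only on $p$, with the following property. For every deterministic method of order $p$ there is a function $f$ such that*

(a) *$f$ is convex on $\mathbb E$, and $D^pf$ is $H$-Lipschitz on $\mathbb E$;*

(b) *$f$ coincides on $Q_n$ with a polynomial of degree at most $p+1$;*

(c) *the solution of* (2.1) *has norm at most $R$;*

(d) *the first $k$ test points satisfy $\tilde f(X_t)-\tilde f^*>\epsilon$.*

*For $p=2$ one can moreover take $M=n^2\epsilon/D^2$.*

The statement is invariant under scaling of the variable. We therefore prove it for a set $Q=\rho Q_n$.

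### 3.1. A graph and its vectors

Let $s=5$ in the simplex case and $s=8$ in the spectraplex case. Let $\ell$ be the least positive even integer with $2^\ell\ge(8000k\ell)^s$, and put

$$W=2^\ell,\qquad K=1000k\ell,\qquad \rho=4K^2,\qquad \eta=\frac1{100K^2}.$$

Then $\ell=\mathcal O(\ln k)$ and $(8K)^s\le W\le4(8K)^s$. In the simplex case let $n=4\ell W$. In the spectraplex case let $n$ be the least power of $4$ with $n^2\ge8\ell W$, so that $n\le12\sqrt{\ell W}$. These values have the orders claimed in the theorem. Since $\ell\le K/2000$, in both cases

$$(8K)^4\le n\le16\ell(8K)^5\le400K^6. \tag{3.2}$$

We use the wrapped butterfly graph. Its nodes are the pairs $(i,w)$ with $0\le i<\ell$ and $w\in\{0,1\}^\ell$. An arc leads from $(i,w)$ to $(i+1\bmod\ell,w')$ whenever $w$ and $w'$ agree outside position $i+1$. There are $2\ell W$ arcs, and every node meets four of them.

For two words $w,w'$, the *route* from $w$ to $w'$ is the walk of length $\ell$ from $(0,w)$ to $(0,w')$ that overwrites the bits one at a time. An arc fixes $\ell+1$ bits of the pair $(w,w')$. Hence it belongs to a fraction $1/(2W)$ of all routes.

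Next we choose a family of unit vectors in $\mathbb R^n$. In the simplex case it is the coordinate basis. In the spectraplex case it is a union of $n/2$ orthonormal bases such that $\langle a,a'\rangle^2=1/n$ for vectors from different bases. Such *mutually unbiased* real bases exist whenever $n$ is a power of $4$ [3].

Assign to each arc $e$ two vectors $a_e,b_e$ from one basis, using no vector twice, and put

$$Z_e=a_ea_e^T-b_eb_e^T\in\mathbb E .$$

For every vector $a$ of the family,

$$\langle Z_e,aa^T\rangle=0\quad\text{unless }a\in\{a_e,b_e\}. \tag{3.3}$$

In particular, the matrices $Z_e$ are mutually orthogonal.

The linear function $\langle a_ea_e^T,X\rangle$ is nonnegative on $Q$. We need to perturb it so that it vanishes at given test points and stays almost nonnegative. Let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ be the trace and spectral norms, which are dual to each other on $\mathbb E$.

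Call an arc $e$ *light* for a subspace $\mathcal L\subseteq\mathbb E$ if there is a matrix $Y_e\in\mathbb E$, orthogonal to $\mathcal L$, of the form

$$Y_e=\tilde a_e\tilde a_e^T-P_e,\qquad \|\tilde a_e\|\le1,\qquad \|\tilde a_e-a_e\|^2\le\frac1{400K^2},\qquad \|P_e\|_\infty\le\gamma\equiv\frac1{400K^4}. \tag{3.4}$$

**Lemma 3.2.** *If $\dim\mathcal L\le k$, then at most $W/8$ arcs are not light for $\mathcal L$.*

*Proof.* By the Hahn–Banach theorem, a suitable $P_e$ exists as soon as

$$|\langle X\tilde a_e,\tilde a_e\rangle|\le\gamma\|X\|_1\qquad\forall X\in\mathcal L. \tag{3.5}$$

Take an Auerbach basis $\{E_j\}$ of $(\mathcal L,\|\cdot\|_1)$. Thus $\|E_j\|_1=1$, and the coordinates of every $X\in\mathcal L$ are at most $\|X\|_1$ in absolute value. The matrix $A=\sum_j(E_j^2)^{1/2}$ satisfies

$$\operatorname{tr}A\le k,\qquad \pm X\preceq\|X\|_1A\quad\forall X\in\mathcal L .$$

In the simplex case take $\tilde a_e=a_e$. Then (3.5) holds if $\langle Aa_e,a_e\rangle\le\gamma$. This fails for at most $k/\gamma=400kK^4\le W/8$ arcs.

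In the spectraplex case, let $\Pi$ be the spectral projector of $A$ for the eigenvalues above $1/k$. Its rank is at most $k^2$. Take $\tilde a_e=(I-\Pi)a_e$. Summing over the family, we have $\sum_a\|\Pi a\|^2\le k^2n/2$. So the bound on $\|\tilde a_e-a_e\|$ in (3.4) fails for at most

$$200k^2K^2n\le2400k^2K^2\sqrt{\ell W}\le W/16$$

arcs.

For $X\in\mathcal L$ put $X'=(I-\Pi)X(I-\Pi)$. Then $\|X'\|_1\le\|X\|_1$ and $\|X'\|_\infty\le\|X\|_1/k$. Therefore $\|X'\|\le\|X\|_1/\sqrt k$. The matrices $X'$ form a subspace $\mathcal L'$ of dimension at most $k$. Let $h_a$ be the norm of the projection of $aa^T-I/n$ onto $\mathcal L'$. Then

$$|\langle X\tilde a_e,\tilde a_e\rangle|=|\langle X',a_ea_e^T\rangle|\le\Big(\frac1n+\frac{h_{a_e}}{\sqrt k}\Big)\|X\|_1 . \tag{3.6}$$

For any $V\in\mathbb E$, the sum of $\langle V,aa^T-I/n\rangle^2$ over one basis is the squared norm of the projection of $V$ onto the traceless matrices that are diagonal in this basis. For unbiased bases these subspaces are orthogonal. Hence the sum over the whole family is at most $\|V\|^2$.

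Applying this to an orthonormal basis of $\mathcal L'$, we get $\sum_ah_a^2\le k$. Thus $h_a/\sqrt k>\gamma/2$ for at most $4/\gamma^2=640000K^8\le W/16$ vectors. Since $1/n\le\gamma/2$, inequality (3.6) gives (3.5) for all other arcs. □

### 3.2. The resisting oracle

For a function $\pi$ on the nodes, let $\pi_e$ be its value at the tail of $e$ minus its value at the head. Given a root node $v_0$, define

$$q(X)=\min_\pi\Big\{-\pi(v_0)+\frac3{2K^2}\sum_v\pi(v)^2+25\sum_e\big(\pi_e-\langle Z_e,X\rangle\big)^2\Big\}. \tag{3.7}$$

This is a convex quadratic function. Since the $Z_e$ are orthogonal and $\|Z_e\|^2=2$, we have $\|\nabla^2q\|\le100$. Put

$$\theta(y)=\frac1{40}\Big[(y/2)^{p+1}+(-y-\eta)_+^{p+1}\Big].$$

The hard function is

$$f(X)=q(X)+\frac\eta2\|X\|^2+\sum_{i=1}^K\theta\big(\langle Y_{e_i},X\rangle\big), \tag{3.8}$$

where $e_1,\ldots,e_K$ is a simple path starting at $v_0$. To obtain a small value of $f$, the potential $\pi$ must be allowed to decrease gradually along this path. The oracle will keep almost all of the path unknown.

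Let $\mathcal L_t$ be the span of the first $\min\{t,k\}$ test points, with $\mathcal L_0=\{0\}$. Call a route *$t$-light* if all its arcs are light for $\mathcal L_t$. Call a word *$t$-good* if at least $3/4$ of the routes starting from it are $t$-light. By Lemma 3.2, at most a fraction $1/16$ of all routes are not $t$-light. Hence at least $3/4$ of the words are $t$-good.

Choose a $0$-good word $w^0$ and let $v_0=(0,w^0)$. For $t=1,\ldots,1000k$, after receiving $X_t$ if $t\le k$, choose a word $w^t$ such that

(i) $w^t$ is $t$-good;

(ii) the route from $w^{t-1}$ to $w^t$ is $(t-1)$-light;

(iii) the first half of $w^t$ differs from the first halves of all earlier words, and the same is true of the second halves.

Conditions (i) and (ii) each exclude at most a quarter of the words. Condition (iii) excludes a fraction of at most $2000k/\sqrt W\le1/4$. So the choice is possible.

For the arcs of the new route, fix matrices $Y_e\perp\mathcal L_{t-1}$ as in (3.4). If $t\le k$, answer the query $X_t$ using (3.8) with the sum restricted to the first $t$ routes.

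The matrices of all later routes are orthogonal to $X_t$. Since $\theta$ and its first $p$ derivatives vanish at zero, all answers agree with the final function (3.8). Moreover,

$$\langle Y_{e_i},X_t\rangle=0\qquad\text{for } i>k\ell=K/1000,\quad t\le k. \tag{3.9}$$

On the $t$th route, a node with first coordinate $i\le\ell/2$, other than the endpoint, carries the second half of $w^{t-1}$. A node with $i>\ell/2$ carries the first half of $w^t$. By (iii), the routes therefore form a simple path. We denote its nodes by $v_0,\ldots,v_K$.

### 3.3. Proof of Theorem 3.1

Abbreviate $Y_i=Y_{e_i}$, $Z_i=Z_{e_i}$, $a_i=a_{e_i}$, $\tilde a_i=\tilde a_{e_i}$, and $y_i=\langle Y_i,X\rangle$. For $X\in Q$, relations (3.4) give

$$|y_i-\langle X\tilde a_i,\tilde a_i\rangle|\le\eta,\qquad \big|\langle X\tilde a_i,\tilde a_i\rangle^{1/2}-\langle Xa_i,a_i\rangle^{1/2}\big|\le\tfrac1{10}. \tag{3.10}$$

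In particular, $y_i\ge-\eta$ on $Q$. This proves (b).

*Convexity and smoothness.* The Gram matrix of the matrices $a_ia_i^T$ has norm at most $1+K/n\le2$. By (3.2) and (3.4),

$$\|Y_i-a_ia_i^T\|\le\frac1{10K}+\sqrt n\,\gamma\le\frac{3}{20K}.$$

Consequently,

$$\sum_{i=1}^K\langle Y_i,V\rangle^2\le4\|V\|^2\qquad\forall V\in\mathbb E. \tag{3.11}$$

Outside $[-2\eta,0]$ we have $\theta''\ge0$. On this interval,

$$\theta''\ge-\frac{p(p+1)}{160}\eta^{p-1}\ge-\frac\eta8 .$$

By (3.11), $f$ is strongly convex on $\mathbb E$. The function $\theta^{(p)}$ is Lipschitz with constant $(p+1)!$, so (3.11) also gives (a) with $H=2^{p+1}(p+1)!$.

*A point with a small value.* Let $\pi(v_i)=K-i$, and let $\pi=0$ off the path. Put

$$\bar X=\sum_e\big[(\pi_e)_+\,a_ea_e^T+(-\pi_e)_+\,b_eb_e^T\big].$$

Then $\operatorname{tr}\bar X=\sum_e|\pi_e|\le4\sum_v\pi(v)\le\rho$, so $\bar X\in Q$. By (3.3), $\langle Z_e,\bar X\rangle=\pi_e$ for every arc. Since $|\pi_e|\le K$ and $\pi_{e_i}=1$,

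$$\|\bar X\|^2\le K\rho+\rho^2/n\le5K^3,\qquad \langle\bar Xa_i,a_i\rangle\le1+\rho/n .$$

By (3.10), $\langle Y_i,\bar X\rangle\le2$. Therefore

$$f(\bar X)\le-K+\frac3{2K^2}\sum_{i=1}^Ki^2+\frac K{40}+\frac K{40}\le-0.45K+1<-0.44K. \tag{3.12}$$

*A lower bound on $Q$.* Let $X\in Q$. From (3.10),

$$\langle Z_i,X\rangle\le\langle Xa_i,a_i\rangle\le2(y_i)_++0.04 .$$

Take any $\pi$ and put $r_i=\pi_{e_i}-\langle Z_i,X\rangle$. We sum along the path up to $v_j$ and then average over $j$. This gives

$$\pi(v_0)\le\frac1K\sum_{j=1}^K\pi(v_j)+\sum_{i=1}^K\big(|r_i|+2(y_i)_++0.04\big).$$

We insert this in (3.7) and use three scalar inequalities:

$$\frac{3u^2}{2K^2}-\frac uK\ge-\frac16,\qquad 25r^2-|r|\ge-\frac1{100},\qquad \theta(y)-2y_+\ge-20\quad(y\ge-\eta).$$

The last one is clear for $y\le2$. For $y\ge2$ it follows from $\theta(y)\ge y^3/320$. We obtain

$$f(X)\ge\frac\eta2\|X\|^2-0.22K-20\,\#\{i:\ y_i\ne0\}. \tag{3.13}$$

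By (3.9) and (3.13), every feasible test point $X_t$ with $t\le k$ has $f(X_t)\ge-0.24K$. Together with (3.12), this proves (d) with $\epsilon=K/5$.

The optimal value is negative, so (3.13) proves (c) with $R=64K^{3/2}$. Since $K=\mathcal O(k\ln k)$, inequality (3.1) follows.

Finally, let $p=2$. On $Q$ we have $y_i\le\rho+\eta$ and $\theta''(y_i)=3y_i/160$. Hence (3.11) gives $\|\nabla^2f\|\le K^2$ on $Q$. Since $D\le2\rho$, we get $K^2D^2/\epsilon\le320K^5\le n^2$. □

## 4. Numerical scheme for almost affine Hessians

The scheme of this section will be used at two levels. We therefore state it for a slightly more general problem,

$$G^*=\min_{x\in Z}\big\{G(x)\equiv g(x)+\psi(x)\big\}. \tag{4.1}$$

The convex function $g$ is twice continuously differentiable and is given by a second-order oracle. The set $Z$ is compact and convex, and $\psi$ is a known closed convex function, finite on $Z$. We assume that $Z$ lies in a compact convex set $Q$ with a known $\vartheta$-self-concordant barrier $F$, and that $Z\cap\operatorname{int}Q\ne\emptyset$. We also know a constant $C>0$ such that

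$$\langle\nabla^2g(x)(u-v),u-v\rangle\le C\qquad\forall x,u,v\in Z. \tag{4.2}$$

Denote by $g_z(u)=g(z)+\langle\nabla g(z),u-z\rangle$ the linearization of $g$ at $z\in Z$. Then $0\le g-g_z\le C/2$ on $Z$. Fix a solution $x^*$ of (4.1).

### 4.1. Centers

Call $c\in Z\cap\operatorname{int}Q$ a *$\Delta$-center* if

$$G(c)-G^*\le\Delta,\qquad\langle\nabla F(c),c-x^*\rangle\le14\vartheta .$$

With such a point we associate

$$\mu=\frac\Delta{8\vartheta},\qquad G_\mu=G+\mu F,\qquad S=\Big\{u\in\tfrac12(c+Z):\ \langle\nabla F(c),c-u\rangle\le7\vartheta\Big\}. \tag{4.3}$$

The set $S$ is a compact convex subset of $Z\cap\operatorname{int}Q$. It contains $c$ and $(c+x^*)/2$. Let $\bar c$ be the minimizer of $G_\mu$ on $S$.

**Lemma 4.1.** *A $2C$-center can be found with one oracle call. If $c$ is a $\Delta$-center, then $G_\mu(c)-G_\mu(\bar c)\le2\Delta$, and every $c_+\in S$ with $G_\mu(c_+)-G_\mu(\bar c)\le\mu/100$ is a $\frac34\Delta$-center.*

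*Proof.* Take $z\in Z$, and let $c_0$ minimize $g_z+\psi+(C/\vartheta)F$ on $Z\cap\operatorname{int}Q$. The optimality condition, tested at $x^*$, gives

$$G(c_0)-G^*+\frac C\vartheta\langle\nabla F(c_0),c_0-x^*\rangle\le\frac C2 .$$

By (A.1), $c_0$ is a $2C$-center.

Now let $c$ be a $\Delta$-center. Convexity of $F$ gives $G_\mu(c)-G_\mu(\bar c)\le\Delta+7\mu\vartheta\le2\Delta$. The optimality condition for $\bar c$ is

$$G(u)-G(\bar c)+\mu\langle\nabla F(\bar c),u-\bar c\rangle\ge0\qquad\forall u\in S. \tag{4.4}$$

Taking $u=(c+x^*)/2$ and using (A.1), we obtain

$$G(\bar c)-G^*+\frac\mu2\langle\nabla F(\bar c),\bar c-x^*\rangle\le\frac\Delta2+\frac{\mu\vartheta}2 .$$

Hence

$$G(\bar c)-G^*\le\frac\Delta2+\mu\vartheta,\qquad \langle\nabla F(\bar c),\bar c-x^*\rangle\le9\vartheta .$$

Taking $u=c_+$ in (4.4), we get $\beta_F(\bar c;c_+)\le1/100$. By Lemma A.1(a) and (A.1), $|\langle\nabla F(\bar c),c_+-\bar c\rangle|\le\sqrt\vartheta/6$. Therefore

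$$G(c_+)\le G(\bar c)+\mu\Big(\frac{\sqrt\vartheta}6+\frac1{100}\Big)\le G^*+\frac\Delta2+2\mu\vartheta=G^*+\frac34\Delta .$$

Finally, let $\sigma=\langle\nabla F(c_+),c_+-x^*\rangle$. Both parts of Lemma A.1 give

$$\sigma\le\langle\nabla F(\bar c),c_+-x^*\rangle+\frac14\|x^*-c_+\|_{c_+}\le9\vartheta+\frac{\sqrt\vartheta}6+\vartheta+\frac\sigma4 .$$

Thus $\sigma\le14\vartheta$. □

### 4.2. Acceleration with a dilated barrier

We now show how to halve the residual of $G_\mu$ on $S$. Suppose that a point $x_0\in S$, a number $\delta\in(0,4C]$, and an operator $\Sigma\succeq0$ satisfy

$$G_\mu(x_0)-G_\mu(\bar c)\le\delta,\qquad\|x_0-\bar c\|_\Sigma^2\le2\delta. \tag{4.5}$$

Choose an integer $N\ge1$ and a number $\tau\in(0,1]$. Put $\alpha=1/N$ and $\hat u=c+\tau(u-c)$. The function $u\mapsto F(\hat u)$ is a barrier for the set $Q$ dilated $1/\tau$ times around $c$. Our prox-function is

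$$d(u)=\frac{\|u-x_0\|_\Sigma^2}{4\delta}+\frac{\beta_F(c;\hat u)}{16\tau\vartheta}. \tag{4.6}$$

For $v\in S$ define the neighborhood

$$\mathcal N(v)=\big\{u\in\mathbb E:\ \|u-v\|_\Sigma^2\le4\alpha\delta,\ \ \hat u\in\operatorname{int}Q,\ \ \beta_F(\hat v;\hat u)\le16\alpha\tau\vartheta\big\}. \tag{4.7}$$

Note that $\beta_d(v;u)>\alpha$ for all $u\in S\setminus\mathcal N(v)$.

---

**Algorithm 1.** Halving the residual.

**Step 0.** Set $x:=x_0$ and $U:=S$.

**Step 1.** If no point of $U$ has $d\le1$, return $x$. Otherwise choose $v\in\arg\min_Ud$ and put
$$y=(1-\alpha)x+\alpha v,\qquad T=(1-\alpha)x+\alpha\big(S\cap\mathcal N(v)\big).$$

**Step 2.** Choose a convex function $\omega$ with $0\le\omega\le\alpha\delta/8$ on $T$. Find $z\in T$ that minimizes $G_\mu+\omega$ on $T$ to accuracy $\xi=(\alpha\delta)^2/(128C)$.

**Step 3.** If $G_\mu(z)\le G_\mu(x)-\alpha\delta/4$, set $x:=z$. Otherwise, with $m_z=g_z+\psi+\mu F$, make the cut
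$$U:=\big\{u\in U:\ m_z((1-\alpha)x+\alpha u)\le G_\mu(x)-\alpha\delta/2\big\}.$$
Return to Step 1.

---

**Lemma 4.2.** *Algorithm 1 executes Step 2 at most $5N$ times. Its output $x\in S$ satisfies $G_\mu(x)-G_\mu(\bar c)\le\delta/2$.*

*Proof.* By convexity, $T\subseteq S$ at every iteration. For $u\in T$ and $t\in(0,1]$, the accuracy of $z$ and (4.2) imply

$$-\xi\le(G_\mu+\omega)(z+t(u-z))-(G_\mu+\omega)(z)\le t\Big[m_z(u)-G_\mu(z)+\frac{\alpha\delta}8\Big]+\frac{Ct^2}2 .$$

With $t=\alpha\delta/(8C)\le1$ this gives

$$m_z(u)\ge G_\mu(z)-\frac{\alpha\delta}4\qquad\forall u\in T. \tag{4.8}$$

Each change of $x$ decreases $G_\mu(x)$ by at least $\alpha\delta/4$. So there are at most $4N$ changes.

When a cut is made, (4.8) shows that $m_z>G_\mu(x)-\alpha\delta/2$ on $T$. The new set $U$ is therefore disjoint from $\mathcal N(v)$. Since $v$ minimizes $d$ on the old set, every remaining point $u$ satisfies

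$$d(u)\ge d(v)+\beta_d(v;u)>d(v)+\alpha .$$

As $d\ge0$, the algorithm stops after at most $N$ cuts.

For $u\in S$, inequality (A.2) and the definition of $S$ give

$$\beta_F(c;\hat u)\le-\vartheta\ln(1-\tau/2)+7\tau\vartheta\le8\tau\vartheta .$$

Together with (4.5), this shows that $d(\bar c)\le1$. Hence $\bar c$ was removed by some cut. Since $m_z\le G_\mu$, at that moment

$$(1-\alpha)G_\mu(x)+\alpha G_\mu(\bar c)\ge m_z((1-\alpha)x+\alpha\bar c)>G_\mu(x)-\frac{\alpha\delta}2 .$$

Thus $G_\mu(x)-G_\mu(\bar c)<\delta/2$, and $G_\mu(x)$ does not increase afterwards. □

---

**Algorithm 2.** Solving (4.1) to accuracy $\epsilon\in(0,C]$.

**Step 0.** Set $\Delta:=2C$ and compute a $\Delta$-center $c$.

**Step 1.** If $\Delta\le\epsilon$, return $c$. Otherwise define $\mu$ and $S$ by (4.3), and set $x_0:=c$, $\delta:=2\Delta$.

**Step 2.** While $\delta>\mu/100$, replace $x_0$ by the output of Algorithm 1 and halve $\delta$.

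**Step 3.** Set $c:=x_0$ and $\Delta:=3\Delta/4$. Return to Step 1.

---

By Lemmas 4.1 and 4.2, this scheme is correct provided that we can supply $\Sigma$ and implement Step 2 of Algorithm 1. It runs Algorithm 1

$$\mathcal O\big(\ln^2(2\vartheta C/\epsilon)\big)\ \text{ times, always with }\ \frac{\epsilon}{800\vartheta}\le\delta\le4C. \tag{4.9}$$

### 4.3. Complexity

We say that the Hessian of $g$ is *almost affine* if there is an affine map $\mathcal A$, with values in the self-adjoint operators, such that

$$\mathcal A(x)\succeq0\ \text{ on }Q,\qquad \mathcal A(x)\preceq\nabla^2g(x)\preceq3\mathcal A(x)\ \text{ on }Z. \tag{4.10}$$

The method does not know $\mathcal A$.

**Theorem 4.3.** *Under assumptions* (4.2) *and* (4.10)*, problem* (4.1) *can be solved deterministically to accuracy $\epsilon\in(0,C]$ with*

$$\mathcal O\big(\vartheta^{1/4}\ln^3(2\vartheta C/\epsilon)\big)$$

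*calls to the second-order oracle, all at points of $Z$.*

*Proof.* In Algorithm 1 take

$$N=\lceil20\vartheta^{1/4}\rceil,\qquad\tau=96\alpha^3,\qquad\Sigma=\tfrac16\nabla^2g(c),\qquad\omega(u)=\frac{3\alpha}{\tau}\|u-y\|_\Sigma^2 .$$

On $\frac12(c+Z)$ we have $\nabla^2g\succeq\mathcal A\succeq\frac12\mathcal A(c)\succeq\Sigma$. So the first inequality in (4.5) implies the second. On $T$, by (4.7),

$$\omega\le\frac{3\alpha}\tau\cdot4\alpha^3\delta=\frac{\alpha\delta}8 .$$

It remains to solve the problem in Step 2.

Let $u\in S\cap\mathcal N(v)$ and $w=(1-\alpha)x+\alpha u$. By the choice of $N$,

$$\beta_F(\hat v;\hat u)\le1536\,\alpha^4\vartheta\le\frac1{100}.$$

Lemma A.1(a) gives $\|\hat u-\hat v\|_{\hat v}\le1/6$. Hence both points $\hat v\pm6\tau(u-v)$ belong to $Q$. Since $\mathcal A$ is affine and positive semidefinite on $Q$,

$$\pm6\tau\big(\mathcal A(u)-\mathcal A(v)\big)\preceq\mathcal A(\hat v)\preceq\mathcal A(c)+\tau\mathcal A(v).$$

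Multiply this by $\alpha/(6\tau)$ and use $\alpha\mathcal A(v)\preceq\mathcal A(y)$. We get

$$\pm\big(\mathcal A(w)-\mathcal A(y)\big)\preceq\frac16\mathcal B,\qquad\mathcal B\equiv\mathcal A(y)+\frac\alpha\tau\mathcal A(c). \tag{4.11}$$

Note that $\nabla^2\omega=(\alpha/\tau)\nabla^2g(c)$. By (4.10) and (4.11), the Hessian of $g+\omega$ on $T$ lies between $\frac56\mathcal B$ and $\frac72\mathcal B$. Its value $\Omega$ at $y$ lies between $\mathcal B$ and $3\mathcal B$. Thus

$$\tfrac14\Omega\preceq\nabla^2(g+\omega)(w)\preceq4\Omega\qquad\forall w\in T. \tag{4.12}$$

Let $\Gamma=G_\mu+\omega$, and let $z^*$ minimize $\Gamma$ on $T$. A minimizer $z_0$ of $g_y+\psi+\mu F+\omega$ on $T$ has residual at most $C/2$. Starting from it, perform the steps

$$z_{j+1}\in\arg\min_{w\in T}\Big\{\langle\nabla(g+\omega)(z_j),w\rangle+2\|w-z_j\|_\Omega^2+\psi(w)+\mu F(w)\Big\}.$$

By (4.12), $\Gamma(z_{j+1})\le\Gamma(w)+\frac{15}8\|w-z_j\|_\Omega^2$ for every $w\in T$. Take $w=\frac{15}{16}z_j+\frac1{16}z^*$ and use the lower bound in (4.12). The quadratic terms cancel, and

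$$\Gamma(z_{j+1})-\Gamma(z^*)\le\frac{15}{16}\big(\Gamma(z_j)-\Gamma(z^*)\big).$$

Therefore Step 2 needs $\mathcal O(\ln(C/\xi))=\mathcal O(\ln(2\vartheta C/\epsilon))$ calls. Lemma 4.2 and (4.9) complete the proof. □

**Corollary 4.4.** *Consider the problems* (2.1) *in which $f$ is a cubic polynomial on $Q$, the set $Q$ has a $\vartheta$-self-concordant barrier, and $\epsilon=MD^2/\vartheta^2$. Let $\mathcal K(\vartheta)$ be the least number of calls with which a deterministic second-order method finds an $\epsilon$-solution of every such problem. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $\vartheta$,*

$$c_1\frac{\vartheta^{1/4}}{\ln^{5/4}\vartheta}\le\mathcal K(\vartheta)\le c_2\,\vartheta^{1/4}\ln^3\vartheta .$$

*Proof.* For the upper bound, apply Theorem 4.3 with $Z=Q$, $\mathcal A=\nabla^2f$, and $C=MD^2$. For the lower bound, apply the spectraplex case of Theorem 3.1 with $p=2$, taking the largest $k$ for which $n+1\le\vartheta$. □

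## 5. Numerical scheme for Hölder-continuous third derivatives

On a small ball, a regularized function with Hölder-continuous third derivative has an almost affine Hessian. So we can use Algorithm 2 to solve the local problems of a second copy of Algorithm 2. The key observation is that these local problems live on sets whose barrier parameter is much smaller than $\vartheta$.

**Theorem 5.1.** *Assume that $Q$ has a known $\vartheta$-self-concordant barrier, that $L_f(\nu)\le L$, and that $\nu$, $L$, and $M$ are known. Let $0<\epsilon\le MD^2$, and put*

$$N=\max\left\{1,\left\lceil\Big(\frac{192LD^{3+\nu}}\epsilon\Big)^{\frac2{7+3\nu}}\right\rceil\right\},\qquad\Lambda=\ln\frac{4\vartheta NMD^2}\epsilon .$$

*Then a deterministic method finds an $\epsilon$-solution of* (2.1) *with*

$$\mathcal O\Big(\big(N+\vartheta^{1/4}N^{1/2}\big)\Lambda^5\Big) \tag{5.1}$$

*calls to the second-order oracle, all at feasible points.*

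*Proof.* Fix $\bar x\in Q$. Run Algorithm 2 with accuracy $\epsilon/2$ and

$$g=f,\qquad\psi=\varphi+\frac\epsilon{2D^2}\|\cdot-\bar x\|^2,\qquad Z=Q,\qquad C=MD^2 .$$

The added quadratic is at most $\epsilon/2$ on $Q$, so the output is an $\epsilon$-solution of (2.1).

In Algorithm 1 use the given $N$ and

$$\tau=\frac{2\alpha}{1+\alpha},\qquad\Sigma=\frac{\max\{\epsilon,\delta\}}{D^2}B .$$

The second inequality in (4.5) follows from the bound on the diameter if $\delta\ge\epsilon$. If $\delta<\epsilon$, it follows from the strong convexity of $\psi$.

Consider one execution of Step 2 of Algorithm 1, and put

$$Q'=(1-\alpha)x+\alpha\mathcal N(v).$$

This compact convex set contains $T$, and $y\in T\cap\operatorname{int}Q'$. We need three of its properties.

First, $Q'\subset\operatorname{int}Q$. Indeed, $x=(c+x')/2$ for some $x'\in Q$. For $u\in\mathcal N(v)$, the choice of $\tau$ gives

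$$(1-\alpha)x+\alpha u=\frac{1-\alpha}2x'+\frac{1+\alpha}2\hat u\in\operatorname{int}Q .$$

Second, $Q'$ has a barrier with a small parameter. Apply Lemma A.2 to the last constraint in (4.7), and use the logarithmic barrier for the quadratic constraint. Their sum, after an affine change of variables, is a barrier for $Q'$ with parameter

$$\vartheta'\le3+32\alpha\tau\vartheta\le3+\frac{64\vartheta}{N^2}. \tag{5.2}$$

Third, $Q'$ lies in the ball with center $y$ and radius $r$, where

$$r^2=\frac{4\alpha^3\delta D^2}{\max\{\epsilon,\delta\}}\le\min\Big\{4\alpha^3D^2,\ \frac{4\alpha^3\delta D^2}\epsilon\Big\}.$$

Put $\lambda=Lr^{1+\nu}$ and $\omega(w)=\frac32\lambda\|w-y\|^2$. By the choice of $N$, on $Q'$ we have

$$\omega\le\frac32Lr^{3+\nu}\le24\,\frac{LD^{3+\nu}}\epsilon\,\alpha^{\frac{7+3\nu}2}\,\alpha\delta\le\frac{\alpha\delta}8. \tag{5.3}$$

So $\omega$ is admissible in Step 2. Define the affine map

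$$\mathcal A(w)=\nabla^2f(y)+D^3f(y)[w-y]+2\lambda B .$$

Since $Q'\subset\operatorname{int}Q$, definition (2.2) gives

$$\nabla^2f(w)+\lambda B\preceq\mathcal A(w)\preceq\nabla^2f(w)+3\lambda B\qquad\forall w\in Q' .$$

Hence $0\preceq\mathcal A\preceq\nabla^2(f+\omega)\preceq3\mathcal A$ on $Q'$. By (5.3), the function $f+\omega$ satisfies (4.2) on $T$ with the constant $C+12\lambda r^2\le C+\alpha\delta\le5C$.

We can therefore solve the problem in Step 2 by Theorem 4.3. Its oracle part is $f+\omega$, its known part is $\psi+\mu F$, and its sets are $T\subseteq Q'$. By (4.9), $\ln(5C/\xi)=\mathcal O(\Lambda)$. So by (5.2), one such problem costs

$$\mathcal O\big((1+\vartheta/N^2)^{1/4}\Lambda^3\big)$$

calls. By Lemma 4.2 and (4.9), there are $\mathcal O(N\Lambda^2)$ of them. This proves (5.1). □

**Remark 5.2.** Since $2\vartheta^{1/4}N^{1/2}\le N+\sqrt\vartheta$, bound (5.1) is at most $\tilde{\mathcal O}(N+\sqrt\vartheta)$. For $\nu=1$, the term $N\sim(LD^4/\epsilon)^{1/5}$ is necessary in large dimension, even for deterministic third-order methods without constraints [2]. Thus, for $\nu=1$, the bound is sharp up to logarithms when $N\ge\sqrt\vartheta$. For $L=0$ it is sharp in the sense of Corollary 4.4.

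## 6. Conclusion

When smoothness is measured on the domain of the simple term, the Hölder scale of [9] reaches the limit of dimension-free deterministic second-order theory at $\nu=1$. On the simplex, no higher smoothness improves the rate $k^{-7/2}$ by more than logarithms. Faster rates must use either the behavior of $f$ outside the domain or the geometry of the domain. For cubic polynomials, the worst-case price of that geometry is the fourth root of the barrier parameter, up to logarithms.

Several questions remain open. Our lower bounds do not cover randomized methods. We do not know whether the term $\vartheta^{1/4}N^{1/2}$ is optimal for $1\ll N\ll\sqrt\vartheta$. For cubics on the simplex itself, we have located the complexity only between $\tilde\Omega(n^{1/5})$ and $\tilde{\mathcal O}(n^{1/4})$. Finally, our auxiliary problems are convex and explicit, but they are more complicated than those in [9], and we have not estimated their arithmetic cost.

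## Appendix A. Auxiliary results

Let $F$ be a $\vartheta$-self-concordant barrier for a compact convex set $Q$. We use the following standard facts [16, Chapter 5]. We have $\vartheta\ge1$. For $x\in\operatorname{int}Q$, the ellipsoid $\{u:\|u-x\|_x\le1\}$ lies in $Q$. For $u\in Q$ and $0\le t<1$,

$$\|\nabla F(x)\|_x^*\le\sqrt\vartheta,\qquad\langle\nabla F(x),u-x\rangle\le\vartheta, \tag{A.1}$$

$$F(x+t(u-x))\le F(x)-\vartheta\ln(1-t). \tag{A.2}$$

For $u\in\operatorname{int}Q$ and $r=\|u-x\|_x$,

$$\beta_F(x;u)\ge r-\ln(1+r),\qquad\langle\nabla F(u)-\nabla F(x),u-x\rangle\ge\frac{r^2}{1+r}. \tag{A.3}$$

If $r<1$, then

$$\|u-x\|_u\le\frac r{1-r},\qquad\|\nabla F(u)-\nabla F(x)\|_x^*\le\frac r{1-r}. \tag{A.4}$$

**Lemma A.1.** *Let $x\in\operatorname{int}Q$.*

(a) *If $u\in\operatorname{int}Q$ and $\beta_F(x;u)\le1/100$, then $\|u-x\|_x\le1/6$ and $\|\nabla F(u)-\nabla F(x)\|_u^*\le1/4$.*

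(b) *For every $u\in Q$, $\ \|u-x\|_x\le4\vartheta+\langle\nabla F(x),x-u\rangle$.*

*Proof.* Since $\frac16-\ln\frac76>\frac1{100}$, the first claim in (a) follows from (A.3). By (A.4), $\|u-x\|_u\le1/5$. Applying (A.4) with $x$ and $u$ interchanged gives the second claim.

For (b), let $r=\|u-x\|_x$ and $w=(x+u)/2$. Since $w-x=u-w$, inequalities (A.3) and (A.1) give

$$\frac r2-1\le\langle\nabla F(w)-\nabla F(x),w-x\rangle\le\vartheta+\frac12\langle\nabla F(x),x-u\rangle .$$

It remains to use $\vartheta\ge1$. □

The last lemma is a version of the known construction of barriers for level sets [16, Chapter 5]. We include a short proof.

**Lemma A.2.** *Let $x\in\operatorname{int}Q$, $b>0$, and $\Phi=\beta_F(x;\cdot)$. Put $m=(1+\sqrt b)^2\le2(1+b)$. Then $\Psi=-m\ln(b-\Phi)$ is an $m$-self-concordant barrier for the set $\{\Phi\le b\}$.*

*Proof.* The function $\Psi$ tends to infinity at the boundary of this set. Restrict all functions to a line, and put

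$$s=b-\Phi\in(0,b],\qquad A_1=\Phi'/s,\qquad A_2=\Phi''/s .$$

Then

$$\Psi'=mA_1,\qquad\Psi''=m(A_1^2+A_2),\qquad\Psi'''=m\big(2A_1^3+3A_1A_2+\Phi'''/s\big).$$

Thus $(\Psi')^2\le m\Psi''$. Self-concordance of $\Phi$ gives $|\Phi'''|/s\le2\sqrt b\,A_2^{3/2}$. Also $|2A_1^3+3A_1A_2|\le2(A_1^2+A_2)^{3/2}$. Therefore

$$|\Psi'''|\le2(1+\sqrt b)\,m^{-1/2}(\Psi'')^{3/2}=2(\Psi'')^{3/2}. \qquad\square$$
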